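# Nonidentifiability and Unperformed Experiments in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin (2020) evaluates a causal learning method by whether its domain of convergence is maximal, dense, and open, and proves that no dense and open domain is available for learning causal direction. Openness is meant to express stability under perturbations of a causal model, but the size of a perturbation is measured by the observational distribution alone. What can be learned, still from non-experimental data, if a small perturbation must also have a small effect on the outcomes of certain experiments that are never performed? This paper gives three answers. First, if all experiments count, then an explicit method learns the entire causal graph on a dense open set of real-valued Bayes nets, with no assumption about their mechanisms. Second, for positive Lipschitz densities and any family of experiments, a graphical criterion determines exactly which questions can be answered almost everywhere. Third, for those densities and every family, requiring maximality, denseness, and openness together restores the limit of Markov equivalence.

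## 1 Introduction

Consider two real-valued variables and two candidate causal structures,

$$G_1=\{X\to Y\},\qquad G_2=\{Y\to X\}.$$

The data are IID and non-experimental. Every joint distribution can be paired with either graph, so a method that converges to the truth at $(G_1,P)$ fails at $(G_2,P)$. Might a method nevertheless succeed almost everywhere under each graph? Lin (2020, theorem 2) shows that it cannot. If it succeeds on a ball around $(G_1,P)$, it fails on the corresponding ball around $(G_2,P)$.

That argument needs the two balls to contain the same distributions. They do when distance is total variation between joint distributions. But a causal model also says what would happen under interventions, and two models can nearly agree about observation while disagreeing sharply about those. Suppose that we call two models close only when they nearly agree on both counts.

An asymmetry then appears. Under $G_1$, add a little noise to both mechanisms, so that no value of $X$ settles $Y$. Also let the mechanism of $Y$ occasionally emit an otherwise unusual value that depends on $X$. These changes are small. Yet the unusual value is now excellent evidence about $X$, so the conditional distribution of $X$ given $Y$ has changed drastically there. A small perturbation under $G_1$ is a large one under $G_2$.

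This paper determines how much can be learned from that asymmetry. Theorem 1 recovers the whole graph on a dense open set of all Bayes nets. Theorem 2, the main result, classifies what is learnable almost everywhere for each choice of the interventions that enter the metric. Theorem 3 identifies conclusions that do not depend on this choice.

The closest earlier results stop at Markov equivalence. Lin and Zhang (2020) treat categorical variables, and Lin (2020) treats real-valued variables that admit consistent tests of conditional independence. Boeken, Forré, and Mooij (2026) introduced the topology used in theorem 1 and proved that the faithful nets are dense and open in it. For certain regular classes, they deduce that constraint-based algorithms are consistent on a dense open set. Theorem 1 recovers every edge direction and needs no regularity, although conditional independence has no consistent test in this generality (Sutherland 2026).

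The usual ways past Markov equivalence restrict the mechanisms (Shimizu et al. 2006), adopt priors (Dhir et al. 2024), or collect experimental data (Hauser and Bühlmann 2012). None of these is used here. The idea of comparing causal models by their interventional distributions is borrowed; see Acharya et al. (2018) and Peyrard and West (2020).

## 2 Preliminaries

Let $V$ index $d\ge2$ real-valued variables $X_v$, all observed. A **graph** is a directed acyclic graph on $V$. Write $\mathrm{pa}_G(v)$ for the parents of $v$, and put $\mathrm{fam}_G(v)=\mathrm{pa}_G(v)\cup\{v\}$. A **causal order** is a linear order that puts parents before children.

A **causal state** $s$ consists of a graph and, for each $v$, a **mechanism**: a Borel Markov kernel $k_v(\cdot\mid x_{\mathrm{pa}(v)})$. It determines a joint distribution $P_s$. For $A\subseteq V$, setting $X_A=x_A$ and running the remaining mechanisms determines an **interventional distribution** $P_s^{x_A}$. A state is **faithful** if $P_s$ satisfies only the conditional independences entailed by its graph. Graphs that entail the same ones are **Markov equivalent**.

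Besides the space of all states, we use a smaller space. Let each variable be either **continuous**, with range $[0,1]$, or **categorical**, with a finite range of at least two values. Let $C$ be the set of continuous variables, and let $\nu$ be the product of the uniform distributions on the ranges. A distribution is **tame** if it has a strictly positive Lipschitz density with respect to $\nu$.

Let $\mathcal P_G$ be the set of tame distributions Markov to $G$. Each $P\in\mathcal P_G$ has unique continuous conditional densities $p_v=p(x_v\mid x_{\mathrm{pa}_G(v)})$, and so defines a **tame state** $(G,P)$. Mixing the mechanisms of two such states on $G$, variable by variable, gives Lin's **Markov mixture** $(1-\lambda)P+_G\lambda Q$, which is again tame. Tameness does not remove nonidentifiability, since $\mathcal P_G=\mathcal P_{G'}$ for Markov equivalent graphs.

A **question** $\mathcal H$ is a partition of the graphs into hypotheses. A **learning method** $M$ maps finite samples measurably to hypotheses. Its **domain of convergence** $\mathsf{DC}(M)$ consists of the states $s$ in which its probability of outputting the true hypothesis tends to one. Samples are always IID from $P_s$.

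## 3 Modes of Convergence and Kinds of Perturbation

A **target family** $\mathcal T$ is a collection of subsets of $V$ with $\varnothing\in\mathcal T$. Its members are the sets of variables whose manipulation we contemplate. With $\Delta$ denoting total variation distance, define, for two states with the same graph,

$$D_{\mathcal T}(s,s')=\max_{A\in\mathcal T}\ \sup_{x_A}\ \Delta\big(P_s^{x_A},P_{s'}^{x_A}\big).$$

States with different graphs are at distance one.

The family $\{\varnothing\}$ gives Lin's topology. The family of all subsets gives the topology of Boeken et al., which is also generated by

$$\rho(s,s')=\max_v\ \sup_x\ \Delta\big(k_v(\cdot\mid x),k'_v(\cdot\mid x)\big).$$

Indeed, for that family $\rho\le D_{\mathcal T}\le d\rho$. For the first inequality, intervene on all variables but one. For the second, couple the mechanisms in causal order.

Given a target family, a domain of convergence can be **dense** or **open** in the state space. A method converges **almost everywhere** if its domain contains a dense open set, that is, if it fails only on a nowhere dense set. Its domain is **maximal** if no method has a strictly larger one.

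The target family affects only how methods are evaluated. It supplies no data.

## 4 Application I: Doing without Assumptions about Mechanisms

Measure how strongly $X_u$ can bear on $X_v$ by

$$\eta_P(v\mid u)=\sup_{I,I',J}\big|P(X_v\in J\mid X_u\in I)-P(X_v\in J\mid X_u\in I')\big|.$$

Here $I,I',J$ are compact intervals, possibly single points, and the conditioning events have positive probability. This is a version of Dobrushin's (1956) contraction coefficient. At sample size $n$, define $\hat\eta$ in the same way from the empirical distribution, admitting only conditioning events of frequency at least $n^{-1/8}$.

Let $M$ be the following method.

**Step 1.** Choose a linear order $\prec$ that minimizes $\max_{u\prec v}\hat\eta(v\mid u)$, breaking ties in a fixed way.

**Step 2.** For each $u\prec v$, compute the frequency of $X_v=0$ in two subsamples. In the first, all predecessors of $v$ equal $0$. In the second, $X_u=1$ and all other predecessors of $v$ equal $0$. Draw $u\to v$ exactly when both subsamples are nonempty and the frequencies differ by more than $n^{-1/8}$.

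**Theorem 1 (Possibility Result).** *Suppose that the state space contains all causal states and that the question is which graph is true. For every $\delta\in(0,1)$, there is a $\rho$-open set $W_\delta$ such that:*

1. *Every state lies within $\rho$-distance $\delta$ of the center of an open ball of radius $\delta^3/(1024d^2)$ contained in $W_\delta$.*
2. *$M$ converges to the true graph uniformly on $W_\delta$.*

*In particular, $M$ converges to the true graph almost everywhere with respect to $\rho$.*

At any fixed confidence, the proof gives Step 1 a sample size polynomial in $d$ and $1/\delta$ on $W_\delta$. The bound for Step 2 is exponential in $d$.

Step 2 uses point masses, which are present on a dense open set of states. But point masses are not needed for learning direction.

**Proposition 1.** *Suppose that all variables are continuous. On a $\rho$-dense and $\rho$-open subset of the tame states, the probability that Step 1 returns a causal order tends to one.*

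Step 1 belongs to a known family of heuristics that prefer the direction whose conditional distributions vary less (Mitrovic et al. 2018, Fonollosa 2019). The results above give one such rule a convergence guarantee with no restriction on functional form.

## 5 Application II: Doing without the Experiments

Now work with tame states and an arbitrary target family. We need to know when a small perturbation under one graph is also small under another.

Fix a graph $G$, a variable $t$, and a set $Z$ not containing $t$. Let $N$ consist of $Z\cup\{t\}$ and all their ancestors. Link two members of $N\setminus Z$ when both lie in $\mathrm{fam}_G(w)$ for some $w\in N$. Let $K$ be the connected component of $t$, and put

$$R_G(t\mid Z)=\{w\in N:\ \mathrm{fam}_G(w)\cap K\ne\varnothing\}.$$

These are the variables whose mechanisms are **requisite** for computing $p(x_t\mid x_Z)$, in the sense of Shachter (1998).

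Say that $G$ **controls** $G'$ if the two graphs are Markov equivalent and the following holds. For every $A\in\mathcal T$, every $t\notin A$, and every $w\in R_G(t\mid\mathrm{pa}_{G'}(t))$, there is an $A'\in\mathcal T$ such that

$$w\notin A'\qquad\text{and}\qquad A\cap C\cap\mathrm{pa}_{G'}(t)\cap\mathrm{fam}_G(w)\ \subseteq\ A'. \tag{1}$$

Informally, an experiment on $A$ inspects the $G'$-mechanism of $t$ at exact values of some continuous variables. Condition (1) says that each $G$-mechanism needed to compute it can be inspected at those values too.

Let $\approx_{\mathcal T}$ be the equivalence relation generated by control. It depends only on the graphs, the targets, and which variables are continuous.

**Theorem 2.** *Suppose that the state space contains exactly the tame states, with metric $D_{\mathcal T}$. For any question $\mathcal H$, we have:*

1. (IMPOSSIBILITY RESULT) *If $\mathcal H$ separates two $\approx_{\mathcal T}$-equivalent graphs, no method converges almost everywhere.*
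2. (POSSIBILITY RESULT) *Otherwise, some method converges almost everywhere and has a maximal domain.*
3. (POSSIBILITY RESULT) *If all $\approx_{\mathcal T}$-classes are singletons and $\mathcal H$ asks which graph is true, some method has a dense and open domain.*

The criterion is simple in two important cases.

**Corollary 1.** *In the setting of theorem 2, we have:*

1. *The graph itself is learnable almost everywhere if and only if all variables are continuous and, for each ordered pair of distinct variables, some target contains the first but not the second.*
2. *Suppose that $\mathcal T$ is closed under subsets. Let $T$ be the set of continuous variables that belong to some target. Then $G\approx_{\mathcal T}G'$ if and only if the graphs are Markov equivalent and agree on the direction of every edge with both ends in $T$.*

Return to the opening example, with both variables continuous. For $\mathcal T=\{\varnothing\}$, we recover Lin's impossibility result. For $\mathcal T=\{\varnothing,\{X\}\}$, it persists, even though actually performing the experiment on $X$ would orient the edge. For $\mathcal T=\{\varnothing,\{X\},\{Y\}\}$, a dense and open domain exists. The state space and the question meet every hypothesis of Lin's theorem, and only the metric has changed.

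The condition on targets in clause 1 is the ordered pair condition from the design of actual experiments (Hyttinen et al. 2013). Clause 2 implies that, when all experiments count, a directed edge between two continuous variables can always be learned almost everywhere.

For general families, theorem 2 has less expected consequences. Let $a,b$ be continuous and nonadjacent. Let both be parents of two binary variables $u,v$, and join $u$ and $v$ by an edge. The two directions of that edge make up one Markov equivalence class. Take

$$\mathcal T=\{\varnothing,\{a,u\},\{b,v\}\}.$$

The graph with $u\to v$ does not control the other, because (1) fails for $t=v$, $A=\{a,u\}$, and $w=u$. The converse fails by symmetry. So the direction between the two *binary* variables is learnable almost everywhere. If we enlarge $\mathcal T$ by closing it under subsets, clause 2 says that this is no longer so. Contemplating more experiments can make less learnable.

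## 6 More Modes of Convergence

Theorem 2 obtains maximality and openness from different methods. This cannot be avoided.

We also consider Genin's (2018) notion of stability. A method is **$\alpha$-progressive** if, in each state in its domain, its probability of being right never falls more than $\alpha$ below an earlier value.

**Theorem 3.** *Suppose that the state space contains exactly the tame states. For every target family, we have:*

1. (IMPOSSIBILITY RESULT) *If $\mathcal H$ separates two Markov equivalent graphs, no method has a maximal, dense, and open domain.*
2. (IMPOSSIBILITY RESULT) *For such a question and any $\alpha<1$, no $\alpha$-progressive method has a dense domain.*
3. (POSSIBILITY AND NECESSITY RESULT) *If $\mathcal H$ asks for the Markov equivalence class, some method has a maximal, dense, and open domain. Every such method converges to the truth in all faithful states.*

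Clause 3 shows that Lin's argument for securing convergence at faithful states survives every change of target family.

Clause 1 bears on the advice to seek the best achievable mode of convergence. Suppose that the conditions of corollary 1(1) hold and we ask for the graph. Theorem 2 supplies a maximal and dense domain, and also a dense and open one. Always outputting the same complete graph supplies a maximal and open one. So any two of the three properties can be achieved together, but not all three, and no achievable combination of them is best.

## 7 Conclusion

What observation can teach almost everywhere depends on which changes to a causal model count as small. For tame states and the metrics defined by interventions, theorem 2 determines that dependence exactly. The answers range from the Markov equivalence class to the entire graph.

These are topological guarantees. They rely on rare but informative events and do not show that the methods work well on ordinary data sets. They do show that the notion of typicality used by Boeken et al. to support faithfulness equally supports learning every edge direction without experiments. Anyone who accepts the first conclusion and resists the second needs a further principle, and theorem 3 offers two candidates.

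## Broader Impact

The results are theoretical. They should not be taken as grounds for replacing experiments with observational studies.

## Proofs

The **box distance** between two distributions is the supremum of their differences on products of intervals. Let $E_n$ be the event that the empirical distribution is within box distance $n^{-1/4}$ of the true one. By the Vapnik–Chervonenkis inequality, its probability tends to one uniformly over all distributions.

We also use an elementary bound. If $P$ and $Q$ differ by at most $\epsilon$ on both $E\cap F$ and $F$, and both give $F$ positive probability, then

$$|P(E\mid F)-Q(E\mid F)|\le 2\epsilon/P(F). \tag{2}$$

Define

$$\kappa(s)=\max_v\ \sup_{x,x'}\ \Delta\big(k_v(\cdot\mid x),k_v(\cdot\mid x')\big).$$

The triangle inequality gives $|\kappa(s)-\kappa(s')|\le2\rho(s,s')$.

**Lemma 1.** *Let $\beta,m>0$. Suppose that, for each edge $u\to v$ of $s$, some intervals witness $\eta_{P_s}(u\mid v)\ge\kappa(s)+\beta$ with both conditioning events having probability at least $m$. If $n^{-1/8}<\min(\beta/8,m/2)$, then Step 1 returns a causal order on $E_n$.*

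*Proof.* If $u$ precedes $v$ in a causal order, then $P_s(X_v\in J\mid X_u\in I)$ is an average of the numbers $k_v(J\mid x)$. Hence $\eta_{P_s}(v\mid u)\le\kappa(s)$. By (2), every causal order has score at most $\kappa(s)+4n^{-1/8}$.

Any other order puts some $v$ before one of its parents $u$. The witnessing events have frequency at least $m-n^{-1/4}\ge n^{-1/8}$, so they are admitted. By (2), this order has score at least $\kappa(s)+\beta-4n^{-1/8}$, which is larger. □

*Proof of Theorem 1.* Fix a state $s$, and write $\langle a\rangle$ for the point mass at $a$. Define a state $s'$ on the same graph, proceeding in causal order, by

$$k'_v(\cdot\mid x)=(1-\delta)k_v(\cdot\mid x)+\delta\Big[a_v(x)\langle0\rangle+\big(\tfrac12-a_v(x)\big)\langle1\rangle+\tfrac12\,m_v(\cdot\mid x)\Big].$$

Set $a_v=1/4$ except at the unit vectors $e_u$, for $u\in\mathrm{pa}(v)$. Choose $a_v(e_u)\in\{1/8,3/8\}$ so that

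$$\big|k'_v(\{0\}\mid e_u)-k'_v(\{0\}\mid 0)\big|\ge\delta/8.$$

One choice works, since the two candidate values of $k'_v(\{0\}\mid e_u)$ differ by $\delta/4$.

If $v$ has no parents, let $m_v=\langle2\rangle$. Otherwise, $m_v$ selects a parent $u$ uniformly, and outputs $c^0_{uv}$ if $x_u=0$ and $c^1_{uv}$ if $x_u\ne0$. Choose these constants to be distinct, different from $0$ and $1$, and not atoms of $\int k_v(\cdot\mid x)\,P_{s'}(dx_{\mathrm{pa}(v)})$. This measure has already been defined and has only countably many atoms.

Clearly $\rho(s,s')\le\delta$. Every $k'_v(\cdot\mid x)$ gives mass at least $\delta/8$ to each of $0$ and $1$, so $\kappa(s')\le1-\delta/4$. For each edge $u\to v$, both events $X_v=c^i_{uv}$ have probability at least $\delta^2/(16d)$. The conditional probability of $X_u=0$ is one given the first event and zero given the second.

Now let $\rho(s',s'')<r=\delta^3/(1024d^2)$, so that $\Delta(P_{s'},P_{s''})\le dr$. The two events retain probability at least $\delta^2/(32d)$. By (2), each conditional probability moves by at most $\delta/32$. So these events witness $\eta_{P_{s''}}(u\mid v)\ge1-\delta/16$, whereas $\kappa(s'')\le1-\delta/8$. Lemma 1 applies with $\beta=\delta/16$ and $m=\delta^2/(32d)$.

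Given a causal order, each conditioning event in Step 2 has probability at least $(\delta/16)^d$ in $s''$. The two true conditional probabilities are equal if $u$ is not a parent of $v$. If $u$ is a parent, they differ by at least $\delta/8-2r\ge\delta/16$. On $E_n$, each is estimated to within $2n^{-1/4}(16/\delta)^d=o(n^{-1/8})$.

Thus $M$ is right on $E_n$ once $n$ exceeds a bound that depends only on $\delta$ and $d$. Let $W_\delta$ be the union of these balls as $s$ varies. Both clauses follow, and $\bigcup_\delta W_\delta$ is dense and open. □

*Proof of Proposition 1.* Consider the tame states in which $\eta_P(u\mid v)>\kappa$ for every edge $u\to v$. Lemma 1 applies to each of them. They form an open set, because $\kappa$ is continuous and $\eta$ is a supremum of continuous functions.

For denseness, fix $(G,P)$ and $\delta\in(0,1)$. Put $\phi_0(x)=\max(0,1-2x)$ and $\phi_1(x)=\max(0,2x-1)$. Take Lipschitz densities $b_{u,i}$ supported on disjoint intervals $I_{u,i}$ of length $\epsilon$. Define $Q$ by the mechanisms

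$$q_v=p_v+\frac{\delta}{d}\sum_{u\in\mathrm{pa}(v)}\ \sum_{i=0,1}\phi_i(x_u)\big(b_{u,i}(x_v)-p_v\big).$$

This state is tame and within $\delta$ of $(G,P)$. We have $q_v\ge(1-\delta)p_v\ge c$ for some $c>0$ independent of $\epsilon$. So $\kappa(G,Q)\le1-c$.

For an edge $u\to v$, the event $X_v\in I_{u,i}$ has probability at least $\delta c^d/(4d)$. Its intersection with $\{\phi_i(X_u)=0\}$ has probability at most $\epsilon\max p_v$. Taking $J=[0,1/2]$ shows that $\eta_Q(u\mid v)\to1$ as $\epsilon\to0$. □

From now on, all states are tame unless noted. Write $\tau_G$ for the topology that $D_{\mathcal T}$ induces on $\mathcal P_G$. It is at least as fine as the total variation topology and at most as fine as the sup-norm topology on densities. In particular, it is separable and metrizable, so it has a countable base.

The next lemma uses the enumeration argument of Dembo and Peres (1994).

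**Lemma 2.** *Partition the tame distributions into finitely many cells, each a finite Boolean combination of sup-norm open sets. Then some method converges, at every tame $P$, to the cell containing $P$.*

*Proof.* The densities with values in $[1/L,L]$ and Lipschitz constant at most $L$ form a sup-norm compact set. Each cell is a countable union of closed sets, and hence of compact sets. List all these compact sets as $K_1,K_2,\dots$. At sample size $n$, output the cell of the first $K_i$, $i\le n$, within box distance $n^{-1/4}$ of the empirical distribution. If there is none, output a fixed cell.

Let $K_j$ be the first set containing $P$. By compactness, each earlier set has positive box distance from $P$. So $K_j$ is selected on $E_n$ for all large $n$. □

The next lemma adapts the mixture argument of Lin (2020) and Boeken et al. (2026).

**Lemma 3.** *The faithful distributions are open in $\mathcal P_G$ for total variation and dense in $\mathcal P_G$ for the sup norm.*

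*Proof.* Conditional independence is preserved by total variation limits (Lauritzen 2024). So it suffices to show that each statement $X_A\perp\!\!\!\perp X_B\mid X_Z$ not entailed by $G$ fails on a sup-norm dense set.

Some binary Bayes net on $G$ violates the statement (Boeken et al. 2026, lemma 2, following Meek). For each variable, take two Lipschitz densities $f_0,f_1$ with disjoint supports, and a Lipschitz function $\chi$ with values in $[0,1]$ that equals $i$ on the support of $f_i$. Let each mechanism read each parent as a bit that equals one with probability $\chi$, draw its own bit $i$ from the binary net, and then draw a value from $f_i$. The resulting net $Q$ has Lipschitz mechanisms, possibly with zeros. It violates the statement, because its variables are independently randomized encodings of the bits from which the bits can be recovered.

For $P\in\mathcal P_G$, consider $(1-\lambda)P+_G\lambda Q$. At a suitable point, the expression $p_{ABZ}\,p_Z-p_{AZ}\,p_{BZ}$ in its marginal densities is a polynomial in $\lambda$ that is nonzero at $\lambda=1$. So it is nonzero for all small $\lambda>0$. These mixtures are tame and tend uniformly to $P$. □

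For a continuous function $f$ and a set $B\subseteq V$, put

$$\|f\|_B=\sup_{x_B}\int|f|\,d\nu_{V\setminus B}.$$

This norm increases with $B$. Removing from $B$ variables on which $f$ does not depend leaves it unchanged. Removing categorical variables changes it by at most a constant factor. Integrating $f$ over variables outside $B$ does not increase it.

**Lemma 4.** *Let $P_n,P\in\mathcal P_G$ have mechanisms $p_{n,w}$ and $p_w$.*

1. *If $R\cap B=\varnothing$ and $\|p_{n,w}-p_w\|_B\to0$ for all $w\in R$, then $\|\prod_{w\in R}p_{n,w}-\prod_{w\in R}p_w\|_B\to0$.*
2. *If $f_n,f$ are positive and continuous, $t\notin B$, and $\|f_n-f\|_B\to0$, then $f_n/\int f_n\,d\nu_t$ tends to $f/\int f\,d\nu_t$ in the same norm.*
3. *$P_n\to P$ in $\tau_G$ if and only if $\|p_{n,w}-p_w\|_A\to0$ for all $A\in\mathcal T$ and $w\notin A$.*

*Proof.* For clause 1, order $R$ causally and write the difference as

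$$\sum_{w\in R}\Big(\prod_{u\prec w}p_u\Big)(p_{n,w}-p_w)\Big(\prod_{u\succ w}p_{n,u}\Big).$$

In the absolute value of each term, the later factors integrate to one, last variable first. The earlier factors are bounded independently of $n$.

For clause 2, fix all coordinates except $t$. The $L^1(\nu_t)$ distance between the normalized functions is at most $2\int|f_n-f|\,d\nu_t/\min f$.

For clause 3, the interventional density for $A$ is $\prod_{u\notin A}p_u$. So clause 1 gives sufficiency. Conversely, integrate out the variables outside $A$ that come after $w$ in a causal order, and normalize in $x_w$. This yields $p_w$, so clause 2 gives necessity. □

**Lemma 5 (Dichotomy).** *Let $G$ and $G'$ be Markov equivalent.*

1. *If $G$ controls $G'$, every $\tau_{G'}$-open set is $\tau_G$-open.*
2. *Otherwise, every nonempty $\tau_{G'}$-open set has a nonempty $\tau_{G'}$-open subset that is nowhere dense in $\tau_G$.*

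*Proof.* Given $A\in\mathcal T$ and $t\notin A$, put

$$Z=\mathrm{pa}_{G'}(t),\qquad B=A\cap C\cap Z,\qquad R=R_G(t\mid Z).$$

Let $N$ and $K$ be as in section 5. Write $h_P=p(x_t\mid x_Z)$, which is the $G'$-mechanism of $t$. The symbols $p_w$ denote $G$-mechanisms.

The marginal density on $N$ is $\prod_{w\in N}p_w$. Its factors in $R$ involve only $K\cup Z$, and its other factors do not involve $K$. Therefore

$$h_P=\frac{f}{\int f\,d\nu_t},\qquad\text{where}\quad f=\int\prod_{w\in R}p_w\;d\nu_{K\setminus\{t\}}. \tag{3}$$

To prove clause 1, let $P_n\to P$ in $\tau_G$. Condition (1) implies $R\cap B=\varnothing$. For $w\in R$, it also gives

$$\|p_{n,w}-p_w\|_B\le\|p_{n,w}-p_w\|_{A'}\to0.$$

By (3) and lemma 4, $\|h_{P_n}-h_P\|_B\to0$. These functions depend only on $Z\cup\{t\}$, so $\|h_{P_n}-h_P\|_A\to0$ as well. Since $A$ and $t$ were arbitrary, $P_n\to P$ in $\tau_{G'}$.

To prove clause 2, fix $A,t,w$ for which (1) fails, and put $B_w=B\cap\mathrm{fam}_G(w)$. Then every target that omits $w$ also omits a member of $B_w$.

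*First, the mechanism of $w$ matters on a dense set.* Add to $G$ a binary variable $w^*$ whose only edge is $w^*\to w$. In the moral graph on $N\cup\{w^*\}$, it is adjacent to all of $\mathrm{fam}_G(w)$, which meets $K$. By the moralization criterion (Lauritzen 1996), $w^*$ is d-connected to $t$ given $Z$.

Take a faithful tame net on the enlarged graph, by lemma 3. Let $q^0,q^1$ be its mechanisms for $w$ at the two values of $w^*$. For $P\in\mathcal P_G$, let $P^i$ result from replacing $p_w$ by $q^i$, and define

$$\gamma(P)=\|h_{P^0}-h_{P^1}\|_\varnothing.$$

By lemma 4 with the family $\{\varnothing\}$, the function $\gamma$ is continuous in total variation.

Let $Q\in\mathcal P_G$ share the mechanisms of the faithful net at all variables other than $w$. Then $\gamma(Q)>0$. Along the Markov mixtures from any $P$ to $Q$, the expression

$$p^0(x_t,x_Z)\,p^1(x_Z)-p^1(x_t,x_Z)\,p^0(x_Z)$$

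is, at a suitable point, a nonzero polynomial in the mixing weight. So $\gamma>0$ on a sup-norm dense set.

*Second, choose the open subset.* Given a nonempty $\tau_{G'}$-open set $O$, take $P_*\in O$ with $\gamma(P_*)=2c>0$. Put

$$O'=\{P\in O:\ \gamma(P)>c,\ \|h_P-h_{P_*}\|_B<c/4\},$$

$$F=\{P\in\mathcal P_G:\ \|h_P-h_{P_*}\|_B\le c/4\}.$$

The set $O'$ contains $P_*$ and is $\tau_{G'}$-open by lemma 4, since $B\subseteq A$.

The set $F$ is closed in total variation. Indeed, if $P_n\to P$ in total variation, then $h_{P_n}\to h_P$ in $L^1(\nu)$. Along a subsequence, the sections at almost every $x_B$ converge in $L^1$. So the bound passes to the limit for almost every $x_B$, and then for every $x_B$ by continuity.

The $\tau_G$-closure of $O'$ is therefore contained in $F\cap\{\gamma\ge c\}$. It remains to show that every $P$ with $\gamma(P)\ge c$ is a $\tau_G$-limit of points outside $F$.

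*Third, change the mechanism near one slice.* Choose $y_B$ such that

$$\int|h_{P^0}-h_{P^1}|\,d\nu_{V\setminus B}\ \ge\ c\qquad\text{at }x_B=y_B.$$

Define

$$\psi_n(x)=\prod_{b\in B_w}\max(0,\,1-n|x_b-y_b|),\qquad g_n^i=(1-\psi_n)p_w+\psi_nq^i.$$

Let $P_n^i$ result from replacing $p_w$ by $g_n^i/\int g_n^i\,d\nu_w$. This mechanism is positive and Lipschitz and depends only on $\mathrm{fam}_G(w)$, so $P_n^i\in\mathcal P_G$. Its denominator is $1$ if $w\notin B_w$, and uniformly $1+O(1/n)$ otherwise.

Every target $A'$ that omits $w$ omits some $b\in B_w$, and $b$ is continuous. Hence $\|\psi_n\|_{A'}\le1/n$. By lemma 4, both $P_n^0$ and $P_n^1$ tend to $P$ in $\tau_G$.

On the slice $x_B=y_B$, however, $\psi_n=1$, and the density of $P_n^i$ tends uniformly to that of $P^i$. Since $B\subseteq Z$, the values of $h$ on this slice depend only on the density on this slice. Hence

$$\liminf_n\ \|h_{P_n^0}-h_{P_n^1}\|_B\ge c.$$

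This norm is at most $c/2$ for any two members of $F$. So, for large $n$, one of $P_n^0,P_n^1$ lies outside $F$. □

*Proof of Theorem 2.* For clause 1, follow a chain of control relations between the separated graphs. It contains a pair in different hypotheses such that $G$ controls $G'$. A method that converges almost everywhere converges to the hypothesis of $G'$ on a nonempty $\tau_{G'}$-open set. By lemma 5, that set is also $\tau_G$-open, and the method fails throughout it under $G$. This contradicts denseness.

For clauses 2 and 3, work within each Markov equivalence class. Enumerate the pairs $(G_k,U_k)$, where $G_k$ belongs to the class and $U_k$ is a nonempty member of a fixed countable base for $\tau_{G_k}$. Recursively choose nonempty $\tau_{G_k}$-open sets $O_k\subseteq U_k$ such that:

- every distribution in $O_k$ is faithful;
- $O_k\cap O_j=\varnothing$ whenever $j<k$ and $G_j\not\approx_{\mathcal T}G_k$;
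- $O_k$ is $\tau_G$-nowhere dense for every $G\not\approx_{\mathcal T}G_k$ in the Markov class.

Lemma 3 allows the first requirement. The second can be met because the finitely many sets to be avoided are $\tau_{G_k}$-nowhere dense. For the third, shrink the set once for each such $G$, using lemma 5.

For each $\approx_{\mathcal T}$-class $L$, let $O_L$ be the union of the $O_k$ with $G_k\in L$. These unions are pairwise disjoint, by construction within a Markov class and by faithfulness across Markov classes. Each is sup-norm open in the closed set $\mathcal P_G$, for $G\in L$. So lemma 2 applies to the partition into the sets $O_L$ and the remainder.

When that lemma's method selects $O_L$, output the hypothesis containing $L$. When it selects the remainder, output the hypothesis of a fixed complete graph. Under each $G$, the resulting domain includes $\bigcup\{O_k:G_k=G\}$, which is dense and open. At every $P$, the method converges to a hypothesis that is true in some state with distribution $P$. Any method with at least this domain must have the same limit at every $P$. So the domain is maximal, which proves clause 2.

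For clause 3, change the response to the remainder: alternate between two graphs according to the parity of the sample size. The domain under $G$ is now exactly $\bigcup\{O_k:G_k=G\}$. □

An edge $u\to v$ is **covered** if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Chickering (1995) proves that reversing a covered edge preserves Markov equivalence. He also proves that two Markov equivalent graphs are joined by covered reversals of just the edges on which they differ.

**Lemma 6.** *Suppose that $G$ contains $u\to v$ and $G'$ contains $v\to u$.*

1. *If $v$ is continuous and some target contains $v$ but not $u$, then $G$ does not control $G'$.*
2. *Suppose that the hypothesis of clause 1 fails, that the edge is covered, and that it is the only difference between the graphs. If $A\cap\mathrm{pa}_G(u)\in\mathcal T$ for all $A\in\mathcal T$, then $G$ controls $G'$.*

*Proof.* For clause 1, take that target as $A$, with $t=u$ and $w=v$. Then $v$ is requisite, since $v\in N$ and $u\in K\cap\mathrm{fam}_G(v)$. Condition (1) demands both $v\notin A'$ and $v\in A'$.

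For clause 2, if $t\notin\{u,v\}$, the requisite set is $\{t\}$ and $A'=A$ works. If $t\in\{u,v\}$, the requisite set is $\{u,v\}$. Moreover, $A\cap C\cap\mathrm{pa}_{G'}(t)\subseteq\mathrm{pa}_G(u)$. This is immediate for $t=v$. For $t=u$, it holds because $u\notin A$ implies $v\notin A\cap C$. So $A'=A\cap\mathrm{pa}_G(u)$ works. □

*Proof of Corollary 1.* Distinct Markov equivalent graphs differ in the direction of an edge. Under the conditions of clause 1, lemma 6(1) therefore makes all classes singletons. If the conditions fail, there are $u\ne v$ such that $v$ is categorical or no target contains $v$ without $u$. By lemma 6(2), the graph whose only edge is $u\to v$ controls its reversal. Apply theorem 2.

For clause 2, $\{v\}$ is a target for each $v\in T$. So control preserves the direction of edges within $T$, by lemma 6(1). Conversely, two Markov equivalent graphs that agree within $T$ are joined by covered reversals of edges with an endpoint $v\notin T$. At each step, the graph whose edge points into $v$ controls the other, by lemma 6(2). □

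*Proof of Theorem 3.* A method with a maximal domain converges, at every $P$, to a hypothesis containing a graph Markov to $P$. For suppose that this fails at $P$. Override the method whenever the empirical distribution is within box distance $n^{-1/4}$ of $P$, and output the hypothesis of a complete graph. This strictly enlarges the domain.

For clause 1, let $G,G'$ be Markov equivalent and in different hypotheses, and suppose that $\mathsf{DC}(M)$ is maximal, dense, and open. Choose a faithful $(G,P)$ in the domain. There are states $(G',P')$ in the domain with $P'$ arbitrarily close to $P$ in total variation. By lemma 4 with the family $\{\varnothing\}$, the mixtures $P_\lambda=(1-\lambda)P+_G\lambda P'$ are then close to $P$ uniformly in $\lambda$. By lemma 3, we can make all of them faithful. So the same graphs are Markov to all of them.

The path $\lambda\mapsto P_\lambda$ is continuous in the sup norm, and hence in the topology of each of those graphs. By maximality, $M$ has a limit at each $P_\lambda$, and that limit contains one of those graphs. By openness, the limit is locally constant in $\lambda$. But it differs at $0$ and $1$, which contradicts the connectedness of $[0,1]$.

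For clause 2, suppose that such a method exists. Let $f_n(P)$ be the probability that it outputs the hypothesis of $G$ at sample size $n$. This is continuous in total variation. For $m\ge n$, the inequality $f_m\ge f_n-\alpha$ holds on a dense subset of $\mathcal P_G$, and hence on all of it. Choose $P\in\mathcal P_G$ and $n$ with $f_n(P)>\alpha$. By denseness, some $(G',P')$ in the domain also has $f_n(P')>\alpha$. Then $f_m(P')$ stays bounded away from zero, a contradiction.

For the possibility in clause 3, use Lin's construction. Rank the Markov classes so that a class entailing a strict superset of another's independences comes earlier. By lemma 2, some method converges at every $P$ to the first class that is Markov to $P$. Its domain is maximal as in theorem 2. It is open because each $\mathcal P_G$ is closed in total variation, and dense by lemma 3.

For the necessity, suppose that a method with a maximal, dense, and open domain fails at a faithful $(G,P)$. At $P$ it converges to the class of some $G'$ that entails a strict subset of the independences of $G$. By Chickering (2002, theorem 4), $G$ can be turned into $G'$ by edge additions and covered reversals. Let the last addition take $G^-$ to $G^+$. Then $P\in\mathcal P_{G^-}$, and $G^+$ is Markov equivalent to $G'$ while $G^-$ is not.

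By openness, the method converges to the class of $G^+$ on a $\tau_{G^+}$-neighborhood of $P$. On $\mathcal P_{G^-}$, the two graphs assign the same mechanisms and so induce the same topology. The method therefore fails on a nonempty $\tau_{G^-}$-open set, contradicting denseness. □
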